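# The Approximation Threshold of a Group DRO Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best approximation ratio achievable in polynomial time for the weighted worst-group squared loss of a single neuron. The labels are adversarial, and the $K$ groups have Gaussian covariates with arbitrary, unknown means and covariances. For a monotone Lipschitz activation $\sigma$, let $\kappa(\sigma)$ be the largest factor by which the loss on one Gaussian group can grow when a set of weight vectors is replaced by its convex hull. For every fixed $\gamma>0$ we give a polynomial-time primal-dual algorithm that returns a neuron with ratio $\kappa(\sigma)+\gamma$, and we prove that every ratio below $\kappa(\sigma)$ is NP-hard. This threshold is less than $20$ for every activation and greater than $1$ for every nonlinear one. For the ReLU and centered groups it is exactly $2$, with or without group weights. The ratio $2$ remains achievable for centrally symmetric marginals and for regularized Group DRO. For log-concave groups, no single constant is achievable for all activations unless $\mathrm{NP}=\mathrm{RP}$.

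## 1 Introduction

Group distributionally robust optimization (Group DRO) asks for one model that performs well on each of $K$ subpopulations [SKHL20]. Among other uses, it sets the data mixture in language model training [XPD+23]. The problem is well understood for convex losses [SGJ22, ZZZ+23, MP26]. The models it is applied to are nonconvex, and for them little is known about what polynomial time can achieve, even when each group is easy on its own.

The simplest test case is a neuron $x\mapsto\sigma(w\cdot x)$ with squared loss and arbitrary labels. Without distributional assumptions, no constant ratio is achievable even for the ReLU [MR18]. For one Gaussian distribution, a universal constant is achievable for every monotone Lipschitz activation [ZWDD25]. For a ReLU with arbitrary bias, so is any ratio greater than $1$ [LWY26].

Cao, Li, Karmalkar, and Diakonikolas [CLKD26] gave the first constant-factor guarantee for a neuron under Group DRO. They treat convex unbounded activations and require every group to be well conditioned in the same Euclidean geometry. Their ratio depends on that conditioning. Under these assumptions the groups can hardly conflict: a constant-factor fit to any one group is already within distance $O(\sqrt{\mathrm{OPT_m}})$ of the worst-group optimum, where $\mathrm{OPT_m}$ is the optimal worst-group loss. Once groups have different means and covariances, each constrains only some directions, and the learner has to reconcile $K$ nonconvex requirements.

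We determine the exact cost of this reconciliation for Gaussian groups. The answer is a geometric quantity that involves only one group and measures how far its loss can be from quasiconvex. It does not depend on the dimension, the number of groups, their overlap, or their condition numbers.

We next define the problem, state the results, and outline the proofs. Appendix A discusses further related work.

### 1.1 Problem Setup

**Definition 1.1 (Activation).** An *activation* is a nonconstant, non-decreasing, $1$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$. It is *unbounded* if, for some $\alpha>0$, $\sigma(t)-\sigma(t')\ge\alpha(t-t')$ for all $t\ge t'\ge0$.

The two normalizations can always be met by shifting and rescaling the labels. The activations of [CLKD26] are the convex unbounded ones.

**Assumption 1.2 (Gaussian Groups).** Group $i\in[K]$ is a distribution $\mathcal D_i$ on $\mathbb R^d\times\mathbb R$ whose $x$-marginal is $N(\mu_i,\Sigma_i)$, with $\mu_i$ and $\Sigma_i\succeq0$ unknown. For known $B,M\ge1$, we have $\mathbb E\|x\|^2\le B^2$ and $|y|\le M$. The groups are *centered* if all $\mu_i=0$.

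A coordinate of $x$ may be constant, so neurons with a bias are included.

**Definition 1.3 (Loss, Risk, and $\mathrm{OPT_m}$).** Write $L_{\mathcal D}(w)=\mathbb E_{\mathcal D}(\sigma(w\cdot x)-y)^2$ and $L_i=L_{\mathcal D_i}$. Given *priorities* $\omega_i\in(0,1]$ and the Euclidean ball $\mathcal B(W)$ of radius $W\ge1$, let

$$R(w)=\max_{i\in[K]}\omega_iL_i(w),\qquad \mathrm{OPT_m}=\min_{w\in\mathcal B(W)}R(w).$$

Taking all $\omega_i=1$ gives standard Group DRO.

**Problem 1.4 (Learning a Group DRO Neuron).** A *$C$-approximation algorithm* has sample access to the groups and runs in time $\mathrm{poly}(d,K,B,W,M,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns $\widehat w\in\mathcal B(W)$ with $R(\widehat w)\le C\,\mathrm{OPT_m}+\epsilon$.

**Definition 1.5 (Quasiconvexity Constant).** Let $\kappa(\sigma)$ be the least $C$ such that

$$L_{\mathcal D}(\bar u)\le C\max_{j\in[m]}L_{\mathcal D}(u_j)\qquad\text{whenever }\bar u\in\mathrm{conv}\{u_1,\dots,u_m\},$$

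for all $m$ and all distributions $\mathcal D$, in any dimension, with Gaussian $x$-marginal and $\mathbb Ey^2<\infty$. Define $\kappa_0(\sigma)$ in the same way using centered Gaussians.

### 1.2 Main Result

**Theorem 1.6 (Approximation Threshold).** *Let $\sigma$ be any activation. Under Assumption 1.2:*

1. *For every fixed $\gamma>0$, there is a $(\kappa(\sigma)+\gamma)$-approximation algorithm.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, there is no $C$-approximation algorithm with $1\le C<\kappa(\sigma)$. If $\sigma$ is unbounded, this holds with all priorities equal to $1$.*

*Both statements hold for centered groups with $\kappa_0$ in place of $\kappa$.*

**Theorem 1.7 (Value of the Threshold).**

1. *Every activation satisfies $1\le\kappa_0(\sigma)\le\kappa(\sigma)<20$.*
2. *If $\sigma$ is not linear, then $\kappa_0(\sigma)>1$.*
3. *For $\tanh$ and the logistic sigmoid, $\kappa_0\ge9/4$.*
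4. *For the ReLU and softplus, $\kappa_0=2$. For the leaky ReLU $\max\{t,\alpha t\}$ with $0<\alpha<1$, $\kappa_0=1+\big(\frac{1-\alpha}{1+\alpha}\big)^2$.*

In particular, one universal constant is achievable for all monotone Lipschitz activations and all Gaussian groups. On the other hand, the approximation scheme for linear Group DRO regression [MP26] extends to no nonlinear activation.

We prove two further results. For the activations in part 4, a first-order method attains the threshold with no slack $\gamma$, for all centrally symmetric marginals and for the regularized objective of [CLKD26] (Theorem 5.4). For such marginals this also answers their question about replacing $\mathrm{OPT_m}$ by $\mathrm{OPT}$. For log-concave groups, there is no analogue of the universal bound $20$ (Theorem F.1).

### 1.3 Technical Overview

Group DRO algorithms usually maintain a scalar weight for each group and minimize the weighted average loss. That subproblem is intractable here, because point masses are degenerate Gaussians and so the average can encode any data set.

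We work with sublevel sets instead. Given a target value, we look for a point in the *convex hull* of every group's sublevel set. This is a convex feasibility problem, and each solution is within a factor $\kappa$ of the target. We solve it by Blackwell's approachability method [Bla56], with one dual *vector* per group.

Each iteration must minimize a linear function over a nonconvex sublevel set, and may relax the loss only by a factor $1+\gamma$. We search for a two-dimensional subspace that contains the linear objective and outside which the optimal weight vector acts like independent noise. That noise has a symmetric sign, so it disappears in the convex hull at no further cost.

If a subspace fails, a covariance inequality for level sets shows that a randomly chosen level set of the labels correlates with a halfspace in the missing direction. A moment tensor of constant order then reveals that direction with constant probability. This search follows the strategy that Liu, Wang, and Yan [LWY26] use for ReLU networks on one Gaussian. We add the linear objective and the level-set argument, which covers every monotone activation.

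For hardness, we turn any violation of $C$-quasiconvexity into a test for Label Cover. A fractional labeling that is spread over many labels averages the good vectors $u_j$, and so lands near the bad vector $\bar u$. A solution with ratio $C$ must therefore contain heavy labels, which we decode.

Finally, rotational symmetry reduces Definition 1.5 to three dimensions, where Carathéodory's theorem gives $\kappa<20$.

## 2 Preliminaries

For vectors, $\|\cdot\|$ is the Euclidean norm. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The orthogonal projection onto a subspace $V$ is $P_V$. "Polynomial" means polynomial in the parameters of Problem 1.4, with degree and coefficients that may depend on $\gamma$.

Algorithms read polynomially many bits of each sample, and $\sigma$ is assumed efficiently computable. We describe our algorithms in exact arithmetic; every step tolerates inverse-polynomial error. All losses that we estimate have polynomial variance, so the median of means estimates them to inverse-polynomial accuracy in polynomial time.

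Call a distribution *standardized* if $x\sim N(0,I_d)$ and $|y|\le M$. For such a distribution, $\theta=(b,w)\in\mathbb R^{1+d}$, and $c\in\mathbb R$, define

$$\ell(\theta,c)=\mathbb E\big(\sigma(b+w\cdot x+c\xi)-y\big)^2,\qquad \mathcal S(\eta)=\{\theta:\ \ell(\theta,c)\le\eta\text{ for some }c\},$$

where $\xi\sim N(0,1)$ is independent of $(x,y)$.

**Fact 2.1.** *On the ball $\|(\theta,c)\|\le r$, the function $\ell$ is $2(r+M)$-Lipschitz.*

Indeed, $\|b+w\cdot x+c\xi\|=\|(\theta,c)\|$, so on this ball $\sqrt\ell$ is $1$-Lipschitz and at most $r+M$.

A Label Cover instance is a bipartite graph without isolated vertices, with a map $\pi_e:[k]\to[k]$ for each edge $e=(v,v')$, where $v$ is the left endpoint. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$.

**Fact 2.2 (Label Cover [ALM+98, Raz98]).** *For every $s>0$ there is a $k$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which no labeling satisfies more than an $s$ fraction.*

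## 3 Convergence Analysis

We first assume that each $(\mu_i,\Sigma_i)$ is known and that $\Sigma_i\succ0$. Appendix C removes this assumption. The map $x\mapsto\Sigma_i^{-1/2}(x-\mu_i)$ standardizes group $i$. Let $\ell_i$ and $\mathcal S_i$ refer to the standardized group, and put

$$A_iw=(\mu_i\cdot w,\ \Sigma_i^{1/2}w),\qquad r=BW.$$

Then $L_i(w)=\ell_i(A_iw,0)$, and $\|A_iw\|\le r$ on $\mathcal B(W)$. Algorithm 1 accesses the data through the following oracle, which we construct in Appendices D and E.

**Proposition 3.1 (Linear Minimization over a Sublevel Set).** *Fix $\gamma\in(0,1/2]$. There is a procedure that takes samples from a standardized distribution, a vector $g\in\mathbb R^{1+d}$, and numbers $\eta\ge0$, $r\ge1$, $\epsilon,\delta\in(0,1)$. It runs in time polynomial in $d,r,M,1/\epsilon,\log(1/\delta)$ and returns $\theta$ with $\|\theta\|\le r$. For any fixed $\theta_*$ with $\|\theta_*\|\le r$ and $\ell(\theta_*,0)\le\eta$, with probability at least $1-\delta$,*

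$$\theta\in\mathcal S\Big(\frac{\eta}{1-\gamma}+5\epsilon\Big)\qquad\text{and}\qquad\langle g,\theta-\theta_*\rangle\le\epsilon\|g\|.$$

*If $\theta_*$ is promised to have zero bias, then $\theta$ can be required to have zero bias.*

> **Algorithm 1: Primal-Dual Method with Vector Multipliers**
>
> **Input:** target $\eta$, accuracy $\epsilon_1$, number of rounds $T$.
>
> **Initialization:** $w_0=0$ and $g_{0,i}=0$ for all $i\in[K]$.
>
> **For** $n=1,\dots,T$:
> 1. For each $i$, obtain $\theta_{n,i}$ from Proposition 3.1 on group $i$, with vector $g_{n-1,i}$, level $\eta/\omega_i$, accuracy $\epsilon_1$, and failure probability $1/(10KT)$.
> 2. Set $\bar\theta_{n,i}=\frac1n\sum_{j\le n}\theta_{j,i}$.
> 3. Choose $w_n\in\arg\min_{w\in\mathcal B(W)}\sum_i\|\bar\theta_{n,i}-A_iw\|^2$.
> 4. Set $g_{n,i}=\bar\theta_{n,i}-A_iw_n$.
>
> **Output:** $w_T$.

Step 3 is a convex least-squares problem. For centered groups we use the zero-bias version of the oracle. The algorithm does not need to know $\kappa$.

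### 3.1 Main Result

**Theorem 3.2 (Main Algorithmic Theorem).** *Fix $\gamma\in(0,1/2]$. Under Assumption 1.2, a polynomial-time algorithm returns $\widehat w\in\mathcal B(W)$ such that, with probability at least $1-\delta$,*

$$R(\widehat w)\le\frac{\kappa(\sigma)}{1-\gamma}\,\mathrm{OPT_m}+\epsilon.$$

*For centered groups, $\kappa$ may be replaced by $\kappa_0$.*

Since $\kappa<20$ (Proposition 5.1), this gives the first part of Theorem 1.6.

### 3.2 Overview of the Analysis

We track the disagreement between the shared iterate and the group averages,

$$\mathrm{Gap}_n=\sum_{i=1}^K\|g_{n,i}\|^2.$$

We bound it below in terms of the excess risk of $w_n$, and above by a quantity that we can make as small as we like.

Let $w_*$ minimize $R$ on $\mathcal B(W)$. In the next two lemmas we assume that $\eta\ge\mathrm{OPT_m}$ and that every oracle call on group $i$ meets its guarantee for $\theta_*=A_iw_*$. Each call uses fresh samples, so for such $\eta$ this event has probability at least $9/10$.

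### 3.3 Gap Lower Bound

**Lemma 3.3.** *For every $n\ge1$,*

$$2(r+M)\sqrt{\mathrm{Gap}_n}\ \ge\ R(w_n)-\kappa\Big(\frac\eta{1-\gamma}+5\epsilon_1\Big).$$

*For centered groups, $\kappa$ may be replaced by $\kappa_0$.*

*Proof.* Fix $i$ and let $\eta_i=\eta/((1-\gamma)\omega_i)+5\epsilon_1$. For each $j\le n$ there is $c_j$ with $\ell_i(\theta_{j,i},c_j)\le\eta_i$. By symmetry of $\xi$, the same holds for $-c_j$. The point $(\bar\theta_{n,i},0)$ is the average of the $2n$ points $(\theta_{j,i},\pm c_j)$.

The function $\ell_i$ is the loss of a neuron with the Gaussian input $(1,x,\xi)$. Definition 1.5 therefore gives $\ell_i(\bar\theta_{n,i},0)\le\kappa\eta_i$. In the centered case all biases vanish, so we may use the input $(x,\xi)$ and the constant $\kappa_0$.

By Fact 2.1, $L_i(w_n)\le\kappa\eta_i+2(r+M)\|g_{n,i}\|$. Multiply by $\omega_i\le1$ and maximize over $i$. ∎

### 3.4 Gap Upper Bound

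**Lemma 3.4.** $\mathrm{Gap}_T\le4Kr^2/T+2Kr\epsilon_1$.

*Proof.* First-order optimality in Step 3 gives $\sum_i\langle g_{n,i},A_iw_*-A_iw_n\rangle\le0$, which is also true for $n=0$. Since $\|g_{n,i}\|\le2r$, the oracle gives $\langle g_{n,i},\theta_{n+1,i}-A_iw_*\rangle\le2r\epsilon_1$. Adding these inequalities,

$$\sum_i\langle g_{n,i},\theta_{n+1,i}-A_iw_n\rangle\le2Kr\epsilon_1.$$

The point $w_n$ is feasible in the problem that defines $w_{n+1}$. Hence

$$(n+1)^2\,\mathrm{Gap}_{n+1}\le\sum_i\|ng_{n,i}+\theta_{n+1,i}-A_iw_n\|^2\le n^2\,\mathrm{Gap}_n+4nKr\epsilon_1+4Kr^2.$$

Sum over $0\le n<T$ and divide by $T^2$. ∎

### 3.5 Proof of Main Theorem

*Proof of Theorem 3.2.* By Lemmas 3.3 and 3.4, polynomial choices of $T$ and $1/\epsilon_1$ give

$$R(w_T)\le\frac{\kappa\eta}{1-\gamma}+\frac\epsilon4$$

with probability at least $9/10$, whenever $\eta\ge\mathrm{OPT_m}$.

We have $\mathrm{OPT_m}\le R(0)\le M^2$. Run Algorithm 1 for every multiple $\eta$ of $\epsilon/160$ in $[0,M^2+1]$, repeating each run $O(\log(2/\delta))$ times. Since $\kappa/(1-\gamma)<40$, with probability at least $1-\delta/2$ some output has risk at most $\kappa\,\mathrm{OPT_m}/(1-\gamma)+\epsilon/2$. Estimate the risk of every output to within $\epsilon/4$ and return the best one. Appendix C extends the result to unknown and singular marginals. ∎

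## 4 Hardness of Approximation

A *$C$-witness* consists of a distribution $\mathcal P$ of labeled examples with finite second moments, vectors $u_1,\dots,u_m$, and a convex combination $\bar u=\sum_j\lambda_ju_j$ with $L_{\mathcal P}(\bar u)>C\max_jL_{\mathcal P}(u_j)$.

**Proposition 4.1.** *Let $C\ge1$, and suppose that some $C$-witness has an efficiently samplable $x$-marginal. Unless $\mathrm{NP}=\mathrm{RP}$, there is no $C$-approximation algorithm for instances in which every marginal is a linear image of this marginal or of $N(0,1)$. If $\sigma$ is unbounded, this holds with equal priorities.*

*Proof.* We prepare two fixed distributions and then embed copies of them in a Label Cover instance.

**The test distribution.** Replacing $y$ by $\mathbb E[y\mid x]$ lowers all losses by the same amount. This preserves the witness inequality because $C\ge1$. The inequality is strict, so by $L^2$ approximation we may assume that the $u_j$ are rational and that $y$ is a step function of $x$, with finitely many rational values on rational boxes. Then $\mathcal P$ is samplable and has bounded labels.

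Let $U=\max\{1,\|u_1\|,\dots,\|u_m\|\}$. By continuity there are $\eta,\epsilon_0>0$ and $\beta\in(0,1)$ such that, with $\Gamma=C\eta+\epsilon_0$,

$$L_{\mathcal P}(u_j)\le\eta\ \text{ for all }j,\qquad L_{\mathcal P}(u)>\Gamma\ \text{ whenever }\|u-\bar u\|\le2\beta U.\tag{1}$$

**The anchor distribution.** Let $x\sim N(0,N^2)$ be one-dimensional, for an integer $N\ge1$, and let

$$D=\min_{s\in\{1-\beta,\,1+\beta\}}\|\sigma(sx)-\sigma(x)\|.$$

Then $D>0$, since an identity $\sigma(st)\equiv\sigma(t)$ with $0<s\ne1$ would make $\sigma$ constant. For fixed $x$ the map $s\mapsto\sigma(sx)$ is monotone, so $\|\sigma(sx)-\sigma(x)\|\ge D$ whenever $|s-1|\ge\beta$.

Choose an integer $\omega\ge1$ with $\sqrt\omega D>\sqrt\Gamma+\sqrt\eta$. If $\sigma$ is unbounded, then $D\ge\alpha\beta N/\sqrt2$, so a large $N$ allows $\omega=1$. Let $y$ be a rational step function of $x$ with $\sqrt\omega\|y-\sigma(x)\|\le\sqrt\eta/2$, and call the resulting distribution $\mathcal Q$. Pick a rational $\tau>0$ with $\sqrt\omega N\tau\le\sqrt\eta/2$. The triangle inequality gives

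$$\omega L_{\mathcal Q}(s)\le\eta\ \text{ for }s\in\{1,1+\tau\},\qquad\omega L_{\mathcal Q}(s)>\Gamma\ \text{ whenever }|s-1|\ge\beta.\tag{2}$$

**The instance.** Put $S=4/\tau$, and apply Fact 2.2 with soundness less than $\beta^2/S^2$. All of the constants above were fixed before the alphabet size $k$. The vector $w$ has a coordinate $w_0$ and a block $w_v\in\mathbb R^k$ for each vertex $v$. Let $P$ be the orthogonal projection onto the subspace defined by

$$\sum_aw_{v,a}=w_0\ \text{ for each vertex }v,\qquad w_{v',b}=\sum_{a:\,\pi_e(a)=b}w_{v,a}\ \text{ for each }e=(v,v')\text{ and }b\in[k].\tag{3}$$

For a distribution $\mathcal D$ and a linear map $\Lambda$, let $\mathcal D[\Lambda]$ be the law of $(P\Lambda^\top x,y)$ with $(x,y)\sim\mathcal D$. Its loss at $w$ is $L_{\mathcal D}(\Lambda Pw)$. We create two kinds of groups.

- For each left vertex $v$ and each $A\subseteq[k]$, include $\mathcal Q[\Lambda]$ with $\Lambda w=w_0+\tau\sum_{a\in A}w_{v,a}$ and priority $\omega$.
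- For each right vertex $v'$ and each map $\phi:[k]\to[m]$, include $\mathcal P[\Lambda]$ with $\Lambda w=\sum_bw_{v',b}\,u_{\phi(b)}$ and priority $1$.

Dividing all priorities by the constant $\omega$ places them in $(0,1]$, so we ignore this normalization. For a graph with $n$ vertices we have $d,K=O(n)$ and $B,M=O(1)$. Take $W=n+1$.

**Completeness.** Given a labeling that satisfies every edge, let $w_0=1$ and let $w_v$ be the indicator vector of the label of $v$. This vector lies in $\mathcal B(W)$ and satisfies (3). By (1) and (2), $\mathrm{OPT_m}\le\eta$.

**Soundness.** Suppose that $R(w)\le\Gamma$. Replacing $w$ by $Pw$, we may assume (3). The groups with $A=\emptyset$ and (2) give $|w_0-1|<\beta$. The other anchor groups then give $|\sum_{a\in A}w_{v,a}|\le2/\tau$ for all $A$. Thus $\|w_v\|_1\le S$ for every left vertex, and by (3) for every right vertex too.

Fix a right vertex $v'$ and draw the values $\phi(b)$ independently from the distribution $\lambda$. The vector $\sum_bw_{v',b}u_{\phi(b)}$ has mean $w_0\bar u$, and its expected squared distance from that mean is at most

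$$U^2\|w_{v'}\|_2^2\le U^2S\,\|w_{v'}\|_\infty.$$

If $\|w_{v'}\|_\infty\le\beta^2/S$, some $\phi$ places this vector within $\beta U$ of $w_0\bar u$, and hence within $2\beta U$ of $\bar u$. This contradicts (1). So we can give each right vertex $v'$ a label $b$ with $|w_{v',b}|>\beta^2/S$.

Give each left vertex $v$ the label $a$ with probability $|w_{v,a}|/\|w_v\|_1$. This is well defined because $w_0\ne0$. By (3), each edge is satisfied with probability at least $|w_{v',b}|/S>\beta^2/S^2$.

**Conclusion.** Run a $C$-approximation algorithm on simulated samples with additive error $\epsilon_0$. Decode its output as above, and accept if the decoding is defined and its expected value exceeds the soundness parameter. Satisfiable instances are accepted with probability at least $2/3$, and the other instances are never accepted. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Theorem 1.6, part 2.* If $C<\kappa$, a $C$-witness with a Gaussian marginal exists by definition. A linear change of parameters lets us take $x=(1,z)$ with $z$ standard Gaussian. If $C<\kappa_0$, we may take $x=z$. Linear images of Gaussians are Gaussian, and they preserve centering. Apply Proposition 4.1. ∎

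Singular covariances are not essential to this reduction. Adding independent $N(0,\tau_0^2I)$ noise to $x$ changes each $\sqrt{L_i}$ by at most $\tau_0W$ on $\mathcal B(W)$. The hardness therefore persists for covariances with polynomially bounded condition numbers.

## 5 The Value of the Threshold

This section proves Theorem 1.7. The inequalities $1\le\kappa_0\le\kappa$ are immediate.

### 5.1 General Activations

**Proposition 5.1.** *Every activation satisfies $\kappa(\sigma)\le(1+\sqrt{12})^2<20$.*

*Proof.* Let $\bar u=\sum_j\lambda_ju_j$ and $\eta=\max_jL(u_j)$. Write $x$ as an affine function of a standard Gaussian vector $(z_1,z')$, rotated so that $u_1\cdot x$ depends only on $z_1$. Then $u\cdot x=b(u)+a(u)z_1+v(u)\cdot z'$, where $b,a,v$ are linear in $u$. With $\xi$ an independent standard Gaussian, define

$$\Delta(b,a,c)=\|\sigma(b+az_1+c\xi)-\sigma(u_1\cdot x)\|^2,\qquad q^\pm(u)=\big(b(u),\,a(u),\,\pm\|v(u)\|\big).$$

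We have $\Delta(q^\pm(u))=\|\sigma(u\cdot x)-\sigma(u_1\cdot x)\|^2$. So $\Delta\le4\eta$ at all the points $q^\pm(u_j)$, and $\Delta=0$ at $q^+(u_1)$.

Since $\|v(\bar u)\|\le\sum_j\lambda_j\|v(u_j)\|$, the point $q^+(\bar u)$ lies in the polytope in $\mathbb R^3$ spanned by the $q^\pm(u_j)$. Unless $q^+(\bar u)=q^+(u_1)$, follow the ray from $q^+(u_1)$ through $q^+(\bar u)$ until it leaves this polytope. It leaves through a face of dimension at most two. By Carathéodory's theorem, in either case $q^+(\bar u)$ is a convex combination of $q^+(u_1)$ and at most three other spanning points.

For each value of $(z_1,\xi)$, monotonicity places the output at $q^+(\bar u)$ between the smallest and largest outputs at these four points. Its squared distance from $\sigma(u_1\cdot x)$ is thus at most the sum of their squared distances. Taking expectations gives $\Delta(q^+(\bar u))\le12\eta$, and so $\sqrt{L(\bar u)}\le(1+\sqrt{12})\sqrt\eta$. ∎

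**Proposition 5.2.** *If $\kappa_0(\sigma)=1$, then $\sigma$ is linear. If $\sigma$ is odd and bounded, then $\kappa_0(\sigma)\ge9/4$.*

*Proof.* Suppose that $\kappa_0=1$, and let $\Phi(s)=\sigma(sz)\in L^2$ for $z\sim N(0,1)$. We claim that $\Phi(s)$ lies on the segment $[\Phi(s_1),\Phi(s_2)]$ whenever $s_1<s<s_2$. Otherwise some $h\in L^2$ has $\langle h,\Phi(s)\rangle<\min_j\langle h,\Phi(s_j)\rangle$. The label $y=Nh$ with $N$ large would then give $L(s)>\max_jL(s_j)$.

The claim for $-1<0<1$ gives $\sigma(-t)\equiv-c\,\sigma(t)$ with $c>0$. Applying this identity twice shows that $c=1$. The claim for $0<s<1$ gives $\sigma(st)\equiv c(s)\sigma(t)$. The function $c(s)$ is continuous and multiplicative on $(0,1]$ with $c(1)=1$, so $c(s)=s^a$. Thus $\sigma(t)=\sigma(1)\,\mathrm{sign}(t)|t|^a$, and the Lipschitz condition forces $a=1$.

For the second statement, rescale outputs and labels so that $\sigma(\pm\infty)=\pm1$. Let $x\sim N(0,I_3)$, and let $v_1,v_2,v_3\perp e_3$ be unit vectors at mutual angles of $120^\circ$. Take $u_j=N^2v_j+Ne_3$, whose average is $\bar u=Ne_3$. As $N\to\infty$, the corresponding neurons converge in $L^2$ to $h_j=\mathrm{sign}(v_j\cdot x)$ and $h=\mathrm{sign}(x_3)$. These satisfy $\langle h_j,h_l\rangle=-1/3$ for $j\ne l$, and $\langle h,h_j\rangle=0$. For $y=\frac35(h_1+h_2+h_3)-\frac45h$ we get $\|h_j-y\|^2=8/5$ and $\|h-y\|^2=18/5$. ∎

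The logistic sigmoid is odd after the normalization $\sigma(0)=0$, so it is covered.

### 5.2 The ReLU and the Regularized Objective

Call an activation *balanced* if $\sigma(t)=at+e(t)$, where $a>0$ and $e$ is even and convex with least Lipschitz constant $b>0$. Put $C_\sigma=1+b^2/a^2$. The ReLU and softplus have $a=b=1/2$. The leaky ReLU has $a=(1+\alpha)/2$ and $b=(1-\alpha)/2$.

The next lemma uses the surrogate gradient of [KKSK11], as does the linearization lemma of [CLKD26]. Its constant is optimal.

**Lemma 5.3 (Linearization).** *Let $\sigma$ be balanced, and suppose that $x$ and $-x$ have the same law. Put $v(w)=2a\,\mathbb E[(\sigma(w\cdot x)-y)x]$. Then, for arbitrary labels and all $w,w'$,*

$$L(w')\ge L(w)/C_\sigma+v(w)\cdot(w'-w).$$

*Moreover, $\kappa_0(\sigma)=C_\sigma$.*

*Proof.* Write $C=C_\sigma$, $f=\sigma(w\cdot x)-y$, $\Delta=(w'-w)\cdot x$, and $h=e(w'\cdot x)-e(w\cdot x)$. As functions of $x$, $\Delta$ is odd and $h$ is even, so $\langle\Delta,h\rangle=0$. Also $\|h\|\le b\|\Delta\|$, and $1+a^2/b^2=C/(C-1)$. Since $L(w')=\|f+a\Delta+h\|^2$,

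$$\begin{aligned}CL(w')-L(w)-2aC\langle f,\Delta\rangle&=(C-1)\|f\|^2+2C\langle f,h\rangle+C\big(a^2\|\Delta\|^2+\|h\|^2\big)\\&\ge(C-1)\Big\|f+\frac{C}{C-1}h\Big\|^2\ge0.\end{aligned}$$

This is the stated inequality. Taking $w=\bar u$ and averaging over $w'=u_j$ gives $\kappa_0\le C$.

For the reverse inequality, take $x\sim N(0,1)$, $u_{1,2}=\pm N$, $\bar u=0$, and $y=Nc|x|$ with $c=(a^2+b^2)/b$. By convexity, $e(Nx)/N\to b|x|$ in $L^2$. The ratio of the losses tends to $c^2/(a^2+(c-b)^2)=C$. ∎

Now consider the regularized objective of [CLKD26]. For $\nu\ge0$, and with $d_f$ the KL or $\chi^2$ divergence, let

$$\Psi(z)=\max_{\lambda\in\Delta_K}\big\{\lambda\cdot z-\nu\,d_f(\lambda,\tfrac1K\mathbf 1)\big\},\qquad\mathbf L(w)=(L_1(w),\dots,L_K(w)),$$

where $\Delta_K$ is the probability simplex. Let $w_*$ minimize $\Psi(\mathbf L(w))$ on $\mathcal B(W)$, and let $\lambda^*$ attain the maximum at $w_*$. We take the benchmark $\mathrm{OPT}$ in the concluding question of [CLKD26] to be $\lambda^*\cdot\mathbf L(w_*)$, as in [LKDD24].

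**Theorem 5.4.** *Let $\sigma$ be balanced. Suppose that every group has a centrally symmetric marginal, with $\mathbb E\|x\|^4\le B^4$ and $|y|\le M$. For every $\nu\ge0$, a polynomial-time algorithm returns $\widehat w\in\mathcal B(W)$ such that, with probability at least $1-\delta$,*

$$\Psi\big(\mathbf L(\widehat w)/C_\sigma\big)\le\Psi(\mathbf L(w_*))+\epsilon.\tag{4}$$

*In particular, $\lambda^*\cdot\mathbf L(\widehat w)\le C_\sigma(\mathrm{OPT}+\epsilon)$. For $\nu=0$, the algorithm has ratio $C_\sigma$ for standard Group DRO.*

*Proof.* Start at $w_1=0$. In round $n$, estimate each $L_i(w_n)$ to within $\epsilon_1=\epsilon/8$, and each $v_i(w_n)$ to within $\epsilon_1/W$. Let $\lambda_n$ be an $\epsilon_1$-maximizer in the definition of $\Psi$ at the estimate of $\mathbf L(w_n)/C_\sigma$. Take a projected gradient step on $\mathcal B(W)$ with the vector $g_n=\sum_i\lambda_{n,i}\widehat v_i(w_n)$. By Lemma 5.3,

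$$\begin{aligned}\Psi\big(\mathbf L(w_n)/C_\sigma\big)&\le\lambda_n\cdot\mathbf L(w_n)/C_\sigma-\nu\,d_f(\lambda_n,\tfrac1K\mathbf 1)+3\epsilon_1\\&\le\Psi(\mathbf L(w_*))+g_n\cdot(w_n-w_*)+5\epsilon_1.\end{aligned}$$

We have $\|g_n\|\le G:=2B(BW+M)+1$. With step size $W/(G\sqrt T)$, the regret bound for projected gradient descent [Zin03] gives $\frac1T\sum_{n\le T}g_n\cdot(w_n-w_*)\le GW/\sqrt T$. Take $T\ge(GW/\epsilon_1)^2$ and return the iterate with the least estimated value of $\Psi(\mathbf L(w_n)/C_\sigma)$. This selection costs at most $2\epsilon_1$, which proves (4).

Finally, bound the left side of (4) below by substituting $\lambda^*$. The penalty terms on the two sides cancel. ∎

## 6 Conclusion

For Gaussian groups, the best polynomial-time ratio for a Group DRO neuron equals the quasiconvexity constant of the single-group loss. Several questions remain. We know the constant in closed form only for balanced activations and centered groups; for the ReLU with arbitrary means we show only $2\le\kappa<20$. For activations that are not unbounded, the reduction uses two priority levels, and the threshold with equal priorities could be smaller. The lower bound concerns algorithms that output a neuron. Finally, the exponent in Theorem 3.2 grows as $\gamma\to0$, and we have not tried to optimize it.

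# Supplementary Material

**Organization.** Appendix A discusses related work, and Appendix B lists standard facts. Appendix C handles unknown marginals. Appendices D and E prove Proposition 3.1. Appendix F treats log-concave groups.

## A Additional Related Work

**Robustly learning neurons.** Constant-factor guarantees for one distribution appear in [DGK+20, WZDD23, GV24, ZWDD25], and [DGK+20] also gives an improper approximation scheme. The use of conditional moments to find missing directions is developed in [DIKZ25, DKM26].

The closest precursor of Proposition 3.1 is [LWY26]. That paper resamples the missing coordinates, weights regions by their share of squared error, detects rare tails through second moments, and runs a search of logarithmic depth. We use all four ideas. Its regression analysis relies on the finitely many linear pieces of a ReLU network and has no linear side objective, so we give a separate proof.

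**Group DRO.** Besides [CLKD26], distributional robustness for a neuron is studied in [LKDD24], for $\chi^2$ perturbations of one distribution. Larsen, Montasser, and Zhivotovskiy [LMZ24] show that derandomizing multi-distribution learners is computationally hard in general. These works do not identify an approximation threshold.

**Constraint satisfaction.** Problem 1.4 can be read as a promise constraint satisfaction problem over the reals, with strict constraints $L_i\le\eta$ and relaxed constraints $L_i\le C\eta$. Placing a convex set between the two is a familiar algorithmic idea there [BG19, BBKO21], as is deriving hardness from heavy coordinates [AGH17]. Convexity also governs the complexity of semi-algebraic constraints [BJO12]. Encoding Label Cover as a subspace follows [GRSW16]. The form of Theorem 1.6, in which any gap example yields matching hardness, parallels [Rag08], though we do not need the Unique Games Conjecture.

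## B Supplementary Preliminaries

Let $h_j$ be the orthonormal Hermite polynomials, so that $h_2(s)=(s^2-1)/\sqrt2$. See [OD14] for Hermite analysis and hypercontractivity.

**Fact B.1 (Hermite Tensors).** *For $z\sim N(0,I_n)$ there is a symmetric order-$j$ tensor $H_j(z)$, whose entries are explicit polynomials of degree $j$, with $\langle H_j(z),v^{\otimes j}\rangle=h_j(v\cdot z)$ for unit $v$. For symmetric $T$ it satisfies $\mathbb E\langle H_j(z),T\rangle^2=\|T\|_F^2$. In particular, $\mathbb E\|H_j(z)\|_F^2\le n^j$.*

**Fact B.2 (Hypercontractivity).** *A polynomial $P$ of degree $j$ in standard Gaussians satisfies $\|P\|_{L^q}\le(q-1)^{j/2}\|P\|_{L^2}$ for $q\ge2$.*

**Fact B.3 (Hoeffding's Covariance Identity).** *For $Y,F\in L^2$,*

$$\mathrm{Cov}(Y,F)=\iint\mathrm{Cov}(\mathbf 1_{Y>a},\mathbf 1_{F>b})\,da\,db.$$

## C Unknown Marginals and Population Approximation

Add independent $N(0,\tau_0^2I)$ noise to every covariate, for a small inverse polynomial $\tau_0$. On $\mathcal B(W)$ this changes each $\sqrt{L_i}$ by at most $\tau_0W$, and hence each $L_i$ by at most $\epsilon$. Afterwards $\Sigma_i\succeq\tau_0^2I$ and $\mathbb E\|x\|^2\le2B^2$.

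Consider the algorithm of Section 3 with failure probability $1/10$ and with $2B$ in place of $B$. It uses at most $N$ samples, where $N$ is a polynomial that does not depend on the marginals.

Estimate each marginal by the Gaussian with the empirical mean and covariance. For centered groups, use mean zero and the empirical second moment. For any inverse polynomial $\vartheta$, polynomially many samples ensure, with probability $9/10$, that every estimate is within total variation distance $\vartheta$ of the truth and has $\mathbb E\|x\|^2\le4B^2$. The total variation bound follows from Pinsker's inequality after reducing to $N(0,I)$ by affine invariance.

Let $\mathcal D_i'$ have the estimated marginal and the same conditional law of $y$ given $x$ as $\mathcal D_i$. Then $d_{TV}(\mathcal D_i,\mathcal D_i')\le\vartheta$. A coupling and the Cauchy–Schwarz inequality give

$$|L_{\mathcal D_i}(w)-L_{\mathcal D_i'}(w)|=O\big(\sqrt\vartheta\,(BW+M)^2\big)\qquad\text{for all }w\in\mathcal B(W).$$

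Choose $\vartheta\le1/(10N)$ small enough that this is at most $\epsilon$.

Now run the algorithm for the groups $\mathcal D_i'$, whose marginals are known, on fresh samples from the $\mathcal D_i$. The two sample sequences can be coupled to agree with probability $9/10$. So with probability at least $7/10$, the output meets the bound of Theorem 3.2 with additive error $O(\epsilon)$. Rescale $\epsilon$, repeat $O(\log(2/\delta))$ times, and select the best output by validation.

## D Proof of the Linear Minimization Guarantee

Fix $\theta_*=(b_*,w_*)$ as in Proposition 3.1. For a subspace $V\subseteq\mathbb R^d$, put $\theta_V=(b_*,P_Vw_*)$ and $c_V=\|P_{V^\perp}w_*\|$, so that $\|(\theta_V,c_V)\|\le r$. Call $V$ *adequate* if

$$(1-\gamma)\,\ell(\theta_V,c_V)\le\ell(\theta_*,0)+\epsilon.$$

The distance from $(\theta_V,c_V)$ to $(\theta_*,0)$ is $\sqrt2\,c_V$. By Fact 2.1, $V$ is therefore adequate whenever $c_V\le\epsilon/(3(r+M))$.

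**Lemma D.1 (Finding a Direction).** *There are a constant $c_0=c_0(\gamma)\in(0,1)$ and a polynomial-time procedure with the following property. Given samples and a subspace $V$ with $\dim V\le2$ that is not adequate, with probability at least $c_0$ it returns a unit vector $v\perp V$ with $v\cdot w_*\ge c_0c_V$.*

We prove this lemma in Appendix E.

*Proof of Proposition 3.1.* Write $g=(g_0,g')$ and $\alpha=c_0/4$.

**1. A random walk.** Let $u_0=0$, $\rho_n=r(1-\alpha^2)^{n/2}$, and $V_n=\mathrm{span}(g',u_n)$. Set $u_{n+1}=u_n+\alpha\rho_nv_n$, where $v_n$ is one of the following, each with probability $1/3$:

- the zero vector;
- a random signed vector from an orthonormal basis of $V_n$;
- the output of Lemma D.1 on $V_n$, using fresh samples.

If the chosen option yields no vector, take $v_n=0$.

Suppose that $V_n$ is not adequate and that $e=w_*-u_n$ has $\|e\|\le\rho_n$. We claim that $\|w_*-u_{n+1}\|\le\rho_{n+1}$ with conditional probability at least $c_0/12$.

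If $\|e\|\le\rho_n/2$, the zero vector works. Otherwise one of $\|P_{V_n}e\|^2$ and $\|P_{V_n^\perp}e\|^2$ is at least $\rho_n^2/8$. In the first case, some signed basis vector has $v_n\cdot e\ge\rho_n/4$. In the second case, $P_{V_n^\perp}e=P_{V_n^\perp}w_*$ because $u_n\in V_n$, so Lemma D.1 gives $v_n\cdot e\ge c_0\rho_n/4$ with probability at least $c_0$. In both cases $v_n\cdot e\ge\alpha\rho_n$, and hence

$$\|e-\alpha\rho_nv_n\|^2\le\rho_n^2-2\alpha^2\rho_n^2+\alpha^2\rho_n^2=\rho_{n+1}^2.$$

Take $N=O_\gamma(\log((r+M)/\epsilon))$ such that $\rho_N\le\epsilon/(3(r+M))$. If $\|w_*-u_N\|\le\rho_N$, then $c_{V_N}\le\rho_N$ and $V_N$ is adequate. So one of $V_0,\dots,V_N$ is adequate with probability at least $(c_0/12)^N$, which is an inverse polynomial. Polynomially many independent walks therefore visit an adequate subspace with probability at least $1-\delta/2$.

**2. Search within the visited subspaces.** For each visited $V$, take a net of mesh $\epsilon/(2(r+M))$ in the ball of radius $r$ in $\mathbb R\times V\times\mathbb R$. In the zero-bias case, fix the first coordinate to be zero. The dimension is at most four, so the net has polynomial size.

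Estimate $\ell$ to within $\epsilon$ at all net points, with total failure probability $\delta/2$. Accept a point $(\theta,c)$ if its estimate is at most $\eta/(1-\gamma)+4\epsilon$. Return an accepted $\theta$ that minimizes $\langle g,\theta\rangle$, or zero if no point is accepted.

Every accepted $\theta$ lies in $\mathcal S(\eta/(1-\gamma)+5\epsilon)$. If $V$ is adequate, then $\ell(\theta_V,c_V)\le\eta/(1-\gamma)+2\epsilon$, so by Fact 2.1 the nearest net point is accepted. Since $g'\in V$, we have $\langle g,\theta_V\rangle=\langle g,\theta_*\rangle$. That net point therefore has objective at most $\langle g,\theta_*\rangle+\epsilon\|g\|$, and so does the output. ∎

## E Proof of Lemma D.1

We first show that correlated random variables have correlated level sets. We then show that an event correlated with a Gaussian halfspace has a large low-degree moment.

### E.1 Level Sets

Let $Y$ take finitely many values, let $F\in L^2$, and let $\tau\in(0,1)$. Put $p(a)=\min\{\Pr[Y>a],\Pr[Y\le a]\}$, and define $q(b)$ in the same way for $F$. Call a threshold $a$ *good* if

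$$\mathrm{Cov}(\mathbf 1_{Y>a},\mathbf 1_{F>b})>\tau^2\big(p(a)+q(b)\big)\quad\text{for some }b.$$

Let $\varphi(a)=\mathrm{Cov}(Y,\mathbf 1_{Y>a})$, so that $\int\varphi=\mathrm{Var}\,Y$. For an independent copy $Y'$ of $Y$,

$$\varphi(a)=\mathbb E\big[(Y-Y')\,\mathbf 1\{Y>a\ge Y'\}\big]\ge0.\tag{5}$$

**Lemma E.1.** $\displaystyle\mathrm{Cov}(Y,F)\le4\tau(\mathrm{Var}\,Y+\mathrm{Var}\,F)+\frac4\tau\int_{a\text{ good}}\varphi(a)\,da.$

*Proof.* Shift both variables so that $0$ is a median of each. A median is within one standard deviation of the mean, so

$$\int2|a|\,p(a)\,da=\mathbb EY^2\le2\,\mathrm{Var}\,Y,$$

and likewise for $F$. The integrand in Fact B.3 is at most $\min\{p(a),q(b)\}$. We split the plane into three regions.

- The region $|b|\le\tau|a|$ contributes at most $\tau\,\mathbb EY^2$.
- The region $|a|\le\tau|b|$ contributes at most $\tau\,\mathbb EF^2$.
- In the rest, $|b|<|a|/\tau$ and $|a|<|b|/\tau$. Thresholds $a$ that are not good contribute at most $\tau(\mathbb EY^2+\mathbb EF^2)$. Good thresholds contribute at most $\frac2\tau\int_{\text{good}}|a|\,p(a)\,da$.

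Finally, restrict (5) to the event $Y'\le0$ when $a\ge0$, and to the event $Y\ge0$ when $a<0$. This gives $\varphi(a)\ge|a|\,p(a)/2$. ∎

### E.2 A Large Hermite Moment

**Lemma E.2.** *For every $\beta\in(0,1)$ there are $k\in\mathbb N$ and $c\in(0,1/2]$ with the following property. Let $s\sim N(0,1)$, let $A$ be any event, and let $H$ be the event that $s$ lies in a given half-line. Suppose that $p=\Pr[A]$ and $q=\Pr[H]$ are at most $1/2$, and that $|\mathrm{Cov}(\mathbf 1_A,\mathbf 1_H)|>\beta(p+q)$. Then for some $1\le j\le k$,*

$$\big|\mathbb E[h_j(s)\mid A]\big|\ge c\,\big(\log(e/p)\big)^{j/2}.$$

*Proof.* The covariance is at most $\min\{p,q\}$ in absolute value, so $p,q>0$ and $q<p/\beta$. Let $p_0=p_0(\beta)$ be sufficiently small.

Suppose first that $p\le p_0$. Then $q\le\beta$, so the covariance is at least $-pq\ge-\beta p$. By hypothesis it must therefore exceed $\beta p$, which gives $\Pr[H\mid A]\ge\beta$. Since $q$ is small, Gaussian tail asymptotics give $s^2\ge\log(1/q)\ge\log(\beta/p)$ on $H$. Hence

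$$\mathbb E[h_2(s)\mid A]\ge\frac{\beta\log(\beta/p)-1}{\sqrt2}\ge\frac\beta2\log(e/p).$$

Now suppose that $p>p_0$. Indicators of half-lines form a relatively compact subset of $L^2(N(0,1))$. So there is $k=k(\beta)\ge2$ such that each is within $\beta p_0/2$ of its Hermite expansion truncated at degree $k$. The Hermite coefficients of $\mathbf 1_H$ are at most $1$ in absolute value. Therefore

$$\sum_{j=1}^k\big|\mathbb E[\mathbf 1_Ah_j(s)]\big|\ge\beta p_0/2.$$

Some $j\le k$ thus has $|\mathbb E[h_j(s)\mid A]|\ge\beta p_0/(2k)$. Since $\log(e/p)\le\log(e/p_0)$, the claim follows. ∎

### E.3 The Procedure

*Proof of Lemma D.1.* Since $V$ is not adequate, $c_V>0$. Put $v_*=P_{V^\perp}w_*/c_V$, $z=P_{V^\perp}x$, and $s=v_*\cdot z$.

**1. Inadequacy implies correlation.** Let $h$ be a small inverse polynomial. Obtain $t$ by rounding the coordinates of $P_Vx$, in an orthonormal basis of $V$, to the nearest multiple of $h$. Obtain $Y$ by rounding $y$ toward zero to a multiple of $h$. Note that $t$ is independent of $z$. Define

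$$F=\sigma(b_*+w_*\cdot t+c_Vs),\qquad F'=\sigma(b_*+w_*\cdot t+c_V\xi).$$

The rounding changes each residual by at most $(r+1)h$ pointwise. For small enough $h$, inadequacy therefore gives

$$(1-\gamma)\,\mathbb E(F'-Y)^2>\mathbb E(F-Y)^2+\epsilon/2.$$

Given $t$, the variable $F'$ has the same law as $F$ and is independent of $Y$. It follows that

$$\mathbb E(F'-Y)^2-\mathbb E(F-Y)^2=2\,\mathbb E\,\mathrm{Cov}(Y,F\mid t)$$

and that $\mathbb E(F'-Y)^2\ge\mathbb E[\mathrm{Var}(Y\mid t)+\mathrm{Var}(F\mid t)]$. Thus

$$2\,\mathbb E\,\mathrm{Cov}(Y,F\mid t)>\gamma\,\mathbb E\big[\mathrm{Var}(Y\mid t)+\mathrm{Var}(F\mid t)\big]+\epsilon/2.\tag{6}$$

**2. Good thresholds carry a constant share of the variance.** Let $\tau=\gamma/16$. For a grid point $t$ and $a\in h\mathbb Z\cap[-M,M]$, define

$$m(t,a)=h\,\Pr[t]\;\mathrm{Cov}(Y,\mathbf 1_{Y>a}\mid t).$$

These masses are nonnegative and sum to $Z=\mathbb E\,\mathrm{Var}(Y\mid t)$. Call $(t,a)$ good if $a$ is good for the conditional law of $(Y,F)$ given $t$, and let $Z_{\rm good}$ be the total mass of the good pairs.

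Both $\varphi$ and goodness are constant on each interval $[a,a+h)$. Applying Lemma E.1 conditionally on $t$ and comparing with (6) gives $\frac8\tau Z_{\rm good}\ge\frac\gamma2Z+\frac\epsilon2$. Hence

$$Z_{\rm good}\ge\tau^2(Z+\epsilon).$$

**3. Sampling a good threshold.** Let $A_{t,a}$ be the less likely of the two events "the grid point is $t$ and $Y>a$" and "the grid point is $t$ and $Y\le a$". Then $m(t,a)\le2Mh\Pr[A_{t,a}]$.

Since $\mathrm{Var}(Y\mid t)\le M^2$, discarding all $t$ outside a ball of polynomial radius loses mass at most $\tau^2\epsilon/4$. A polynomial number $J$ of pairs remains. Call a remaining pair *useful* if it is good and

$$\Pr[A_{t,a}]\ge\pi_0:=\frac{\tau^2\epsilon}{8MhJ}.$$

The remaining pairs that violate this bound have total mass at most $\tau^2\epsilon/4$. So the useful pairs have mass at least $\tau^2(Z+\epsilon/2)$.

By (5),

$$m(t,a)=\frac h{\Pr[t]}\sum_{y>a\ge y'}(y-y')\Pr[t,y]\Pr[t,y'].$$

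As a function of the probabilities $(\Pr[t,y])_y$, whose sum is $\Pr[t]$, this expression has partial derivatives bounded by $2Mh$. With polynomially many samples, the plug-in estimates $\widehat m\ge0$ therefore have total absolute error at most $\tau^2\epsilon/4$, with probability at least $1/2$.

The procedure draws one of the $J$ pairs with probability proportional to $\widehat m$. When the estimates are accurate, this pair is useful with probability at least

$$\frac{\tau^2(Z+\epsilon/4)}{Z+\tau^2\epsilon/4}\ge\tau^2.$$

It then guesses, with a fair coin, which of the two events is $A=A_{t,a}$. Assume from now on that the pair is useful and the guess is correct.

**4. A tensor aligned with $v_*$.** Condition on $t$. Then $z$ is standard Gaussian on $V^\perp$. By monotonicity of $\sigma$, each nontrivial event $\{F>b\}$, and its complement, is a half-line in $s$. Lemma E.2 thus applies with $\beta=\tau^2$ and $p=\Pr[A\mid t]$. The procedure guesses the degree $j\le k$ uniformly at random.

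For the correct $j$, let $T=\mathbb E[H_j(z)\mid A]$ and $\Lambda=(\log(e/p))^{j/2}\ge1$. Then

$$|\langle T,v_*^{\otimes j}\rangle|\ge c\Lambda.$$

The polynomial $P=\langle H_j(z),T\rangle/\|T\|_F$ has unit $L^2$ norm. Hölder's inequality and Fact B.2, with $q=2+\log(1/p)$, give

$$\|T\|_F=\mathbb E[P\mid A]\le p^{-1/q}(q-1)^{j/2}\le e\Lambda.$$

The same factor $\Lambda$ appears in both bounds, so the alignment does not deteriorate when $A$ is rare.

We have $\Pr[A]\ge\pi_0$ and $\mathbb E[\|H_j(z)\|_F^2\mid A]\le d^j/\pi_0$. So polynomially many fresh samples give an empirical tensor $\widehat T$ with $\|\widehat T-T\|_F\le c/2$, with probability at least $1/2$. In that case $\|\widehat T\|_F\le3\Lambda$, and

$$|\langle\widehat T,v_*^{\otimes j}\rangle|\ge\frac{c\Lambda}2\ge\frac c6\|\widehat T\|_F.$$

**5. Extracting a vector.** View $\widehat T$ as a matrix whose rows are indexed by its first mode. Let $u=\widehat TG\in V^\perp$ for a standard Gaussian vector $G$, and return $v=u/\|u\|$.

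The variable $u\cdot v_*$ is a centered Gaussian with standard deviation at least $|\langle\widehat T,v_*^{\otimes j}\rangle|$. It therefore exceeds $\frac c6\|\widehat T\|_F$ with probability at least $0.15$. Also $\mathbb E\|u\|^2=\|\widehat T\|_F^2$, so $\|u\|\le4\|\widehat T\|_F$ except with probability $1/16$. With probability at least $0.08$ both events hold, and then $v\cdot w_*\ge(c/24)\,c_V$.

Each step succeeds with a probability that depends only on $\gamma$, and no step of the procedure uses $\theta_*$. ∎

## F Log-Concave Groups

Proposition 5.1 used rotational symmetry. The next theorem shows that log-concavity cannot replace it.

**Theorem F.1.** *For every $C\ge1$ there is a bounded activation for which, unless $\mathrm{NP}=\mathrm{RP}$, Problem 1.4 with log-concave marginals has no $C$-approximation algorithm.*

*Proof.* Linear images of log-concave distributions are log-concave. By Proposition 4.1, it suffices to construct a samplable log-concave $C$-witness.

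**The marginal.** Fix an integer $m\ge4$. For a large enough integer $A$, there is a $C^2$ piecewise polynomial $\psi$ with rational coefficients, supported in $(-A,A)$, with $\psi(0)=m^2$ and $|\psi''|\le1/m$. Let $T$ be a large integer, and put $t_k=T+kA$ for $k\in[m]$.

Let $x=(t,z_1,\dots,z_m)$, where $t\sim N(0,1)$ and $z_j=\psi(t-t_j)+\zeta_j$. The $\zeta_j$ are independent of $t$ and of each other, with density $\frac12e^{-|\zeta|}$. Up to an additive constant, the negative log-density of $x$ is

$$\sum_{j=1}^m\Big(\frac{t^2}{2m}+|z_j-\psi(t-t_j)|\Big).$$

Each summand is the maximum of two convex functions, so $x$ is log-concave.

**The activation.** Let $p_k=\Pr[t>t_k]$. We begin with the staircase $\sigma=\sum_kp_k^{-1/2}\mathbf 1\{\,\cdot>t_k\}$ and the label $y=\sigma(t)$. For $\lambda$ in the simplex $\Delta_m$, define $u_\lambda$ by

$$u_\lambda\cdot x=t-\frac1{mT}\sum_j\lambda_jz_j.$$

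This vector is affine in $\lambda$. Let $E_k$ be the event that exactly one of $t$ and $u_\lambda\cdot x$ exceeds $t_k$. Then

$$L(u_\lambda)=\mathbb E\Big(\sum_kp_k^{-1/2}\mathbf 1_{E_k}\Big)^2.$$

**The limit $T\to\infty$.** Substitute $t=t_k+s/T$, and put $\zeta=\sum_j\lambda_j\zeta_j$. The density of $s$ divided by $p_k$ tends to $e^{-s}$, and is at most $2e^{2|s|}$ for large $T$. The event $E_k$ says that $s$ lies between $0$ and $\frac1m\sum_j\lambda_jz_j$. For fixed $s$ and $\zeta$, this endpoint tends to $m\lambda_k+\zeta/m$. It is always at most $(\|\psi\|_\infty+|\zeta|)/m$ in absolute value. Since $\mathbb Ee^{2|\zeta|/m}<\infty$, dominated convergence gives

$$\frac{\Pr[E_k]}{p_k}\ \longrightarrow\ \mathbb E\big|1-e^{-m\lambda_k-\zeta/m}\big|.$$

For $l>k$, the cross term $\Pr[E_k\cap E_l]/\sqrt{p_kp_l}$ is $O(\sqrt{p_l/p_k})$, which tends to zero. By convexity,

$$\mathbb E|1-e^{-\zeta/m}|\le\mathbb Ee^{|\zeta_1|/m}-1=\frac1{m-1}.$$

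The limit of $L(u_\lambda)$ is therefore within $4/3$ of $\sum_k(1-e^{-m\lambda_k})$. It is at most $7/3$ at each vertex of the simplex, and at least $(1-1/e)m-4/3$ at the barycenter.

Choose $m$, and then $T$, so that the ratio of these losses exceeds $C$. Replace the jumps of $\sigma$ by steep linear ramps with rational parameters. By dominated convergence, the strict inequality survives. Finally, rescale $\sigma$ and $y$ together so that $\sigma$ is $1$-Lipschitz. ∎
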